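# On Optimal Lobbying with Few Random Voters, and Frequency of Correctness versus Self-Knowing Correctness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study optimal lobbying, with unit prices, in uniformly random elections with $n$ referenda and $m$ voters, where $(\ln n)^{150}\le m\le \exp((\ln n)^{1/50})$. We prove that, with probability $1-o(1)$, the least number of voters that must be influenced equals the value of the natural linear program, rounded up. Thus a polynomial-time algorithm is almost always exactly right.

We then assume that learning with errors is subexponentially hard, and prove that no efficient algorithm can know that it is right. In the same range, every self-knowingly correct polynomial-time algorithm for this number gives a definite answer on only an $o(1)$ fraction of the elections. Every polynomial-time algorithm finds an optimal set of voters on only an $o(1)$ fraction. Under the same assumption, the decision problem with a random budget has a frequently self-knowingly correct algorithm but no benign algorithm scheme.

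## 1 Introduction

Many problems about elections are hard in the worst case, and much work in computational social choice asks whether this hardness survives on typical inputs. Two kinds of positive answers have been given. An algorithm may simply be correct with high probability, as in Procaccia and Rosenschein's study of manipulation [PR07]. Or it may also recognize most of the inputs on which it is correct, as does Homan and Hemaspaandra's heuristic for Dodgson elections [HH06]. An algorithm of the second kind is called *frequently self-knowingly correct*.

Erdélyi, Hemaspaandra, Rothe, and Spakowski [EHRS07] stressed this distinction. They proved that average polynomial time under the uniform distribution implies frequent self-knowing correctness, and they refuted the converse by means of a unary halting problem. In an independent part of their paper, they gave a greedy approximation algorithm for the optimal lobbying problem of Christian et al. [CFRS07], whose parameterized complexity was later studied in detail by Bredereck et al. [BCH+14].

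We join these two subjects by asking: *Can the optimal cost of lobbying be computed on most elections, and can an algorithm that does so know when it is right?* We consider uniformly random votes and $(\ln n)^{150}\le m\le\exp((\ln n)^{1/50})$ voters on $n$ referenda. The first answer is yes, unconditionally (Theorem 2.8). The second is no, assuming subexponential hardness of learning with errors (Theorem 3.2). The attainable frequencies are as far apart as possible, $1-o(1)$ and $o(1)$.

Hirahara and Santhanam [HS22] study errorless versus error-prone heuristics at the level of complexity classes. Among concrete problems, the clique number of a random graph is a familiar quantity that is easy to predict and seems hard to certify. However, it can be predicted without reading the graph. In our setting no single value of the optimum is likely, and the hardness follows from a general cryptographic assumption.

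The closest work to our positive result bounds the integrality gaps of random integer programs. Dyer and Frieze [DF89] and Borst, Dadush, and Mikulincer [BDM23] repair a rounded solution using variables of small reduced cost, and we borrow this idea. Their objective coefficients are continuous random variables. With unit prices, the cheap variables lie in a thin slab of the Boolean cube whose arithmetic structure is unknown, and we need a rounding argument that works for every such slab.

The closest work to our negative result derives average-case hardness from lattice problems, for $k$-SUM [BSV20] and for symmetric perceptrons and number partitioning [VV25]. For elections, Xia and Zheng [XZ22] proved hardness of winner determination in semi-random models, where an adversary chooses the distribution. Our reduction uses two standard cryptographic tools, lossy matrices [PW08, GKPV10] and binary decomposition [MP12]. To our knowledge, neither of our theorems was previously known in any nontrivial range of $m$ and $n$.

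Section 2 proves that rounding up the linear program is frequently correct. Section 3 proves that this cannot be made self-knowing and draws the consequences for average polynomial time. The appendix contains a routine binomial estimate.

## 2 Computing the Optimal Cost of Lobbying Frequently

### 2.1 Optimal Lobbying and its Relaxation

An election is a matrix $V\in\{0,1\}^{m\times n}$, where $V_{ij}=1$ means that voter $i$ opposes The Lobby on referendum $j$. For uniformly random votes, $V$ is uniform whatever The Lobby's target is. The *demand* of a column is its number of ones minus $\lceil m/2\rceil-1$. A vector $x\in\{0,1\}^m$ of influenced voters is *successful* if $\sum_i x_iV_{ij}$ is at least the demand of column $j$, for each $j$.

Write $|x|=\sum_i x_i$. Let $\mathrm{OPT}(V)$ be the least $|x|$ of a successful $x$, and let $\mathrm{LP}(V)$ be the corresponding minimum over $x\in[0,1]^m$. Then $\lceil \mathrm{LP}(V)\rceil\le \mathrm{OPT}(V)$, and the left side is computable in polynomial time.

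Call $m$ *admissible* if $(\ln n)^{150}\le m\le\exp((\ln n)^{1/50})$. We have not optimized these constants. Throughout, $m$ is admissible, $n\to\infty$, and "w.h.p." means with probability $1-o(1)$. Put

$$\ell=\ln n,\qquad \mu=\lceil\ln m\rceil,\qquad g=\sqrt{m\ell/2},\qquad \kappa=\mu^{10},\qquad d=\lceil \ell^2/\mu^8\rceil,$$

$$D=\kappa d=(1+o(1))\,\ell^2\mu^2,\qquad W=D^{10},\qquad L=D^{30},\qquad \varepsilon=D^{-5}.$$

For large $n$ we have $m\ge D^{70}$ and $g\ge D^{35}$, and $\mu^5=o(\ell)$.

Order the columns by decreasing demand, breaking ties by position, and let $b^0_1\ge b^0_2\ge\cdots$ be the demands. The first $D$ columns form the *core*, and $b^0=(b^0_1,\dots,b^0_D)$. Let $a_i\in\{0,1\}^D$ be row $i$ of the core, and write $Ax=\sum_i x_ia_i$. For $E\subseteq\{0,1\}^D$, let $P(E)=|E|/2^D$, and let $\#E$ be the number of $i$ with $a_i\in E$. The unit vectors are denoted by $e_j$.

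### 2.2 Typical Elections

Our first lemma is proved in Appendix A.

**Lemma 2.1** *Let $D'=\lceil D/10\rceil$. W.h.p.,*

1. *$b^0_1=(1+o(1))g$ and $b^0_1-b^0_D\le \mu g/\ell$;*
2. *$b^0_{D'}-b^0_D\ge g/\ell$;*
3. *$b^0_j-b^0_{j+1}\ge g/D^3$ for each $j\le D$.*

Call $E\subseteq\{0,1\}^D$ *simple* if it is cut out by two half-spaces. There are at most $2^{D^2}$ threshold functions of $D$ variables [Mur71], and so at most $2^{2D^2}$ simple sets. There are at most $n^D\le e^{D^2}$ ordered lists of $D$ columns. We can therefore fix a list and a set, treat the rows as independent and uniform, and take a union bound.

**Lemma 2.2** *W.h.p., every simple $E$ satisfies $|\#E-mP(E)|\le\sqrt{mP(E)D^3}+D^3$.*

**Proof.** For a fixed list and set, Bernstein's inequality bounds the failure probability by $2e^{-D^3/2}$. ❑

Let $S\subseteq\{0,1\}^D$, $R\subseteq[D]$, and $j\notin R$. A *$j$-switch* is a pair $(I,I')$ of disjoint sets of voters such that $|I|=|I'|$, $|I\cup I'|\le D^2$, their core rows all lie in $S$, and

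$$\sum_{i\in I}a_i-\sum_{i\in I'}a_i=e_j+h$$

for some $h\in\{-1,0,1\}^D$ supported on $R_j=\{\rho\in R:\rho>j\}$. So a switch changes column $j$ by exactly one and disturbs only later columns in $R$.

**Lemma 2.3** *W.h.p., for every simple $S$ with $mP(S)\ge W/2$ there is a set $R$ with $|R|\le3\mu$ such that each $j\notin R$ has $N=2D+4$ $j$-switches, and no voter occurs in two of all these switches.*

**Proof.** Fix a list of columns and the set $S$. Let $X$ be uniform on $S$, and let $H$ denote entropy in bits. Start with $R=\emptyset$. For $j=D,D-1,\dots,1$, add $j$ to $R$ if the entropy of $X_j$, given the coordinates outside $R\cup\{j\}$, is below $1/2$. The nonnegative quantity $D-|R|-H(X_{[D]\setminus R})$ starts at $\log_2(1/P(S))\le\log_2m$, and each addition lowers it by more than $1/2$. Hence $|R|\le3\mu$.

Fix $j\notin R$. Call $a\in S$ *flexible* if, given that $X$ agrees with $a$ outside $R_j\cup\{j\}$, both values of $X_j$ have probability at least $1/32$. A bit with bias beyond this has entropy below $1/4$, so $X$ is flexible with probability at least $1/3$.

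Draw a batch of $D^2$ independent copies of $X$. With probability at least $1/2$, a quarter of them or more are flexible. Since $2^{D^2/4}>(D^2+1)^{D+1}$, there are then disjoint nonempty sets $I,I'$ of flexible members with equal sizes and equal sums.

Now choose a member of the batch uniformly, and resample it conditioned on its coordinates outside $R_j\cup\{j\}$. This preserves the distribution of the batch. If the member is in $I$ and its $j$th bit changes, then $(I,I')$ or $(I',I)$ becomes a $j$-switch. Thus a batch contains a $j$-switch with probability at least $1/(64D^2)$.

Except with probability $e^{-\Omega(W)}$, at least $D^9$ rows fall in $S$, and they are independent and uniform on $S$. Give $D^6$ disjoint batches to each $j$. By the Chernoff bound, each $j\notin R$ gets $N$ switches except with probability $e^{-\Omega(D^4)}$. The union bound finishes the proof. ❑

Call $V$ *typical* if it satisfies the conclusions of Lemmas 2.1–2.3.

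We next make the demands vary while the useful rows stay fixed. To *smooth* $V$ by a vector $v\in\mathbb N^D$, change $v_j$ uniformly chosen ones of the $j$th core column to zeros, for each $j\le D$. (If there are too few ones, do nothing.) Call the result $V'$, and put $b=b^0-v$. The symbol $A$ always refers to the core of $V$. Smoothing only deletes ones, so

$$\text{every fractional or integral solution } x \text{ for } V' \text{ satisfies } Ax\ge b. \tag{1}$$

**Lemma 2.4** *If $V$ is uniform and $v$ is uniform on $\{0,\dots,L-1\}^D$, then $V'$ is within statistical distance $o(1)$ of uniform.*

**Proof.** Given $v$ and the column sums of $V$, the matrix $V'$ is uniform among the matrices with its own column sums. So it suffices to compare column sums.

Let $\mathcal E$ be the event in Lemma 2.1. On $\mathcal E$, smoothing preserves the ordered core, and the core sums remain above $m/2$. Thus the new vector $t$ of sums, together with $v$, determines the old one. The old vector is at most as likely as $t$, since binomial probabilities decrease above $m/2$. Averaging over $v$, the probability that $\mathcal E$ holds and $V'$ has sums $t$ is at most the probability that $V$ has sums $t$. So the distance is at most $1-\Pr[\mathcal E]$. ❑

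### 2.3 The Linear Program on the Core

By duality,

$$f(b):=\min\{|x| : x\in[0,1]^m,\ Ax\ge b\}=\max_{y\ge0}\Big(y\cdot b-\sum_i(a_i\cdot y-1)_+\Big).$$

The function $f$ is convex and nondecreasing, and each optimal $y$ is a subgradient. For optimal $x$ and $y$, we have $x_i=1$ if $a_i\cdot y>1$, we have $x_i=0$ if $a_i\cdot y<1$, and we have $(Ax)_j=b_j$ if $y_j>0$.

Suppose that $y$ is optimal for $b$, and that $Ax-z=b+u$ for some $x\in[0,1]^m$ and $z\ge0$. The *excess* of $(x,z)$ is

$$|x|-f(b)-y\cdot u=\sum_i c_i(x_i)+y\cdot z,\qquad\text{where } c_i(t)=(1-a_i\cdot y)\,t+(a_i\cdot y-1)_+ . \tag{2}$$

For $t\in[0,1]$ we have $0\le c_i(t)\le|a_i\cdot y-1|$.

**Lemma 2.5** *Let $V$ be typical, let $\|b-b^0\|_\infty\le2L$, and let $y$ be optimal for $b$. Then*

1. *$2b^0_D+g/\ell\le f(b)\le 2.5\,g$;*
2. *$2-O(\mu/\ell)\le\|y\|_1\le2$ and $\|y\|_2=O(\mu/\ell)$;*
3. *$y_1\ge y_2\ge\dots\ge y_D$.*

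**Proof.** Let $x$ be optimal and $k=|x|$.

1. Each core column has at least $m/2$ ones, so the constant vector with entries $2\max_jb_j/m$ is feasible. This gives the upper bound. By Hoeffding's inequality and Lemma 2.2, only $O(D^3)$ rows have more than $D'/2+\sqrt{D'\mu}$ ones among their first $D'$ entries. Averaging the first $D'$ constraints gives
$$k/2+k\sqrt{\mu/D'}+O(D^3)\ge b^0_{D'}-2L.$$
Since $\sqrt{\mu/D'}=o(1/\ell)$, the lower bound follows from Lemma 2.1(2).

2. We have $y\cdot b=\sum_ix_i\,a_i\cdot y\ge k$. So $\|y\|_1\ge k/\max_jb_j\ge2-O(\mu/\ell)$, by part 1 and Lemma 2.1(1). At most $k=o(m)$ rows have $a_i\cdot y>1$, so $P(\{a: a\cdot y>1\})=o(1)$ by Lemma 2.2. On the other hand, the Paley–Zygmund inequality shows that $a\cdot y\ge\|y\|_1/2+\|y\|_2/4$ on at least $3/32$ of the cube. Hence $\|y\|_1/2+\|y\|_2/4\le1$, which gives the other two bounds.

3. Suppose that $j<j'$ and $y_j<y_{j'}$. Then $(Ax)_{j'}=b_{j'}$, so $(Ax)_j-(Ax)_{j'}\ge g/(2D^3)$. This difference is at most $\#E-\#E'$, where
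$$E=\{a: a^{(j)}=1,\ a^{(j')}=0,\ a\cdot y\ge1\},\qquad E'=\{a: a^{(j)}=0,\ a^{(j')}=1,\ a\cdot y>1\},$$
and $a^{(j)}$ is the $j$th entry of $a$. Both sets are simple. Exchanging the two coordinates maps $E$ into $E'$, and $\#E'\le k$. So Lemma 2.2 gives $\#E-\#E'=O(\sqrt{gD^3})=o(g/D^3)$, a contradiction. ❑

Call $b$ *flat* if every optimal $y$ for $b$ satisfies $f(b+u)\le f(b)+y\cdot u+\varepsilon$ for all $u\in[-W,W]^D$.

**Lemma 2.6** *Let $V$ be typical, let $v$ be uniform on $\{0,\dots,L-1\}^D$, and let $b=b^0-v$. W.h.p., $b$ is flat and $f(b)$ has distance at least $1/\mu$ from every integer. Moreover, $\lceil f(b)\rceil$ takes each value with probability $o(1)$.*

**Proof.** Put $T=DW$ and $\delta_j=f(b+Te_j)+f(b-Te_j)-2f(b)\ge0$. By Lemma 2.5, the slopes of $f$ in direction $e_j$ lie in $[0,2]$. So the sum of $\delta_j$ over the $L$ values of $v_j$ telescopes to at most $2T^2$. Hence $\mathrm E\sum_j\delta_j\le2DT^2/L=2D^{-7}$, and w.h.p. every $\delta_j$ is at most $\varepsilon$.

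The function $u\mapsto f(b+u)-f(b)-y\cdot u$ is convex and nonnegative, and it is at most $\delta_j$ at $\pm Te_j$. The convex hull of these points contains $[-W,W]^D$. So $b$ is flat.

Now let $t$ be uniform on $\{0,\dots,W-1\}$. The distributions of $b$ and $b-te_1$ are within distance $W/L$. For flat $b$, the value $f(b-te_1)$ is within $\varepsilon$ of $f(b)-ty_1$, and Lemma 2.5 gives $1/D\le y_1=O(\mu/\ell)$. As $t$ varies, $f(b)-ty_1$ runs through an arithmetic progression with step $y_1=o(1)$ and length about $Wy_1\ge D^9$. An $O(1/\mu+y_1)$ fraction of its terms lie within $1/\mu+\varepsilon$ of an integer, and an $o(1)$ fraction lie in any given interval of length two. ❑

### 2.4 Rounding Without Loss

**Lemma 2.7** *Let $V$ be typical, and let $b$ be a flat integer vector with $\|b-b^0\|_\infty\le L$. Suppose that $K=\lceil f(b)\rceil\ge f(b)+1/\mu$. Then some $x\in\{0,1\}^m$ has $|x|=K$ and $Ax\ge b$.*

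**Proof.** Let $x^*$ and $y$ be optimal for $b$, and let $S=\{a:|a\cdot y-1|\le\varepsilon\}$.

*Step 1: There are switches in $S$.* By flatness, an optimal solution $x^+$ for $b+We_1$ has excess at most $\varepsilon$. By (2), the rows with $a_i\cdot y<1-\varepsilon$ have total weight at most $1$ in $x^+$. The rows with $a_i\cdot y>1+\varepsilon$ already have weight $1$ in $x^*$. Also $(Ax^*)_1=b_1$, since $y_1>0$. Therefore $\#S\ge W-1$, and $mP(S)\ge W/2$ by Lemma 2.2.

Take $R$ and the switches from Lemma 2.3, and put $r=|R|$. Let $\bar h_j$ be the average of the vectors $h$ of the $N$ $j$-switches. For $\rho\in R$, define

$$\varphi_\rho(u)=u_\rho-\sum_{j\notin R}(\bar h_j)_\rho\,u_j .$$

This linear form involves only the first $\rho$ coordinates, with coefficients in $[-1,1]$. Call voter $i$ *wild* if $|\varphi_\rho(a_i-\frac12\mathbf 1)|>\sqrt{\rho\mu}$ for some $\rho\in R$. By Hoeffding's inequality and Lemma 2.2, there are $O(\mu D^3)$ wild voters.

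*Step 2: Freezing.* Freeze $x_i=1/2$ for each voter in a switch. Freeze every other wild voter at $1$ if $a_i\cdot y>1$, and at $0$ otherwise. The number $Z$ of frozen voters is at most $4D^4$, and each has $c_i(x_i)\le\varepsilon$.

Let $C$ be the set of vectors $Ax-z-b$, where $x\in[0,1]^m$ takes the frozen values, $z\ge0$, and the excess is at most $\varepsilon(1+Z)$. This is a polyhedron. By flatness, each $u\in[-W,W]^D$ equals $Ax-z-b$ for some unfrozen pair of excess at most $\varepsilon$. Freezing that pair moves $Ax$ by at most $Z$ in each coordinate, and raises the excess by at most $\varepsilon Z$. Thus $[-W,W]^D\subseteq C+[-Z,Z]^D$. Comparing support functions gives $[-(W-Z),W-Z]^D\subseteq C$.

Define a buffer $\beta$ by $\beta_\rho=\lceil10\mu\sqrt{\rho\mu}\,\rceil$ for $\rho\in R$ and $\beta_j=0$ for $j\notin R$. Then $\beta\in C$. Since $y$ is nonincreasing, $y_\rho\sqrt\rho\le\|y\|_2$, and so $y\cdot\beta=O(\mu^{7/2}/\ell)$. We obtain a pair $(x,z)$ that takes the frozen values and satisfies

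$$Ax-z=b+\beta,\qquad |x|\le f(b)+y\cdot\beta+\varepsilon(1+Z)\le K .$$

Increase unfrozen coordinates of $x$, and $z$ accordingly, until $|x|=K$. The frozen coordinates have an integer sum, and therefore so do the unfrozen ones.

*Step 3: Rounding the unfrozen voters.* Preserving $Ax$ and $|x|$, move to a vertex at which at most $D+1$ unfrozen coordinates are fractional. Next, let only these coordinates and the fractional $z_j$ vary, each between its floor and its ceiling. Preserving $|x|$ and all $\varphi_\rho(Ax-z)$, move to a vertex at which at most $r+1$ of them are fractional. Round those, keeping $|x|=K$.

Now $Ax-z=b+\beta+u$ with $\|u\|_\infty\le D+2$. For $j\notin R$, the entry $u_j$ is an integer, because $N$ is even. Only the last rounding affected the forms $\varphi_\rho$. Its changes to $x$ sum to zero and involve no wild voter. Hence

$$|\varphi_\rho(u)|\le(r+1)\sqrt{\rho\mu}. \tag{3}$$

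*Step 4: Setting the switches.* Setting a $j$-switch $(I,I')$ to $t\in[0,1]$ means putting $x_i=t$ on $I$ and $x_i=1-t$ on $I'$. This preserves $|x|$ and adds $(t-\frac12)(e_j+h)$ to $Ax$. Set each $j$-switch to $\frac12-u_j/N$, which lies in $[0,1]$. The error $u$ is then replaced by $0$ in each coordinate $j\notin R$, and by $\varphi_\rho(u)$ in each coordinate $\rho\in R$.

For each $j$, the settings of the $j$-switches sum to the integer $N/2-u_j$. Move to a vertex, preserving these sums and the $r$ coordinates of $Ax$ in $R$. Suppose that $p$ settings are fractional there, and that they belong to $p'$ different columns $j$. Then $p\le p'+r$ and $p\ge2p'$, so $p\le2r$. Round them, preserving the sum for each $j$.

Now $x$ is integral and $|x|=K$. The error is zero outside $R$. By (3), the error in coordinate $\rho\in R$ has absolute value at most $(r+1)\sqrt{\rho\mu}+2r\le\beta_\rho$. Since $z\ge0$, we have $Ax\ge b$. ❑

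**Theorem 2.8** *Let $m$ be admissible and let $V\in\{0,1\}^{m\times n}$ be uniform. Then w.h.p.*

$$\mathrm{OPT}(V)=\lceil\mathrm{LP}(V)\rceil .$$

*No single value of $\mathrm{OPT}(V)$ has probability more than $o(1)$.*

**Proof.** Smooth $V$ as in Lemma 2.4, and put $K=\lceil f(b)\rceil$. By Lemmas 2.6 and 2.7, w.h.p. some set of $K$ voters satisfies $Ax\ge b$. Let $x$ be the lexicographically first such set. It depends only on the core, the column sums, and $v$. By Lemma 2.5, w.h.p. $2b^0_D+g/\ell\le K\le3g$.

Given these data, the deleted ones are uniformly placed among the ones of their columns. So the probability that any of them belongs to a voter in $x$ is $O(DLg/m)=o(1)$.

Given the same data, each column outside the core is uniform subject to its sum. If its demand is positive, it has at least $m/2$ ones. The number of its ones within $x$ is then hypergeometric with mean at least $K/2\ge b^0_D+g/(2\ell)$. By Hoeffding's inequality [Hoe63], its demand is missed with probability at most $e^{-g/(6\ell^2)}=o(1/n)$.

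Thus w.h.p. $x$ is successful for $V'$. By (1), $\mathrm{LP}(V')\ge f(b)$. Hence w.h.p.

$$\mathrm{OPT}(V')=\lceil\mathrm{LP}(V')\rceil=\lceil f(b)\rceil . \tag{4}$$

Both claims now follow from Lemmas 2.4 and 2.6. ❑

## 3 Frequency of Correctness versus Self-Knowing Correctness

### 3.1 A Motivation: Less Than Half a Vote to Spare

An algorithm is *self-knowingly correct* [HH06] if it labels each output "definitely" or "maybe," and every output labeled "definitely" is correct. It is *frequently* self-knowingly correct if "maybe" has probability $o(1)$. We measure this probability over the instances with given $m$ and $n$.

The linear program certifies the lower bound in Theorem 2.8. Here is why the upper bound is different. By (2), a solution of size $\lceil f(b)\rceil$ has a slack vector $z$ with $y\cdot z<1$, whereas $\|y\|_1$ is about $2$. On a weighted average, then, it has less than half a vote to spare per referendum. A random binary number has half a one per digit. So if we read blocks of referenda as binary numbers, the slack can correct only a very small fraction of all residues. A hidden modular pattern in the votes can therefore exclude every such solution.

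We hide the pattern using Regev's learning with errors (LWE) problem [Reg09]. An *LWE sample* for a secret $s\in\mathbb Z_q^\lambda$ is a pair $(w,\,w\cdot s+\eta \bmod q)$, where $w\in\mathbb Z_q^\lambda$ is uniform and $\eta$ is a discrete Gaussian of width $\lambda$.

**Assumption 3.1** *For all large $\lambda$ and all $q=2^\kappa$ with $\kappa\le\lambda^{1/8}$, no circuit of size $2^{\lambda^{2/3}}$ distinguishes a list of LWE samples for a uniform secret from a uniform list with advantage more than $\lambda^{-3}$.*

This is a subexponential LWE assumption of the usual kind. At the largest modulus, the best attacks known to us take time about $2^{\lambda^{7/8}}$. Quantum reductions relate LWE to worst-case lattice problems [Reg09, PRS17].

### 3.2 Optimality Can Almost Never Be Certified

A *certifier* is a possibly randomized polynomial-time algorithm that never accepts an election $V$ unless $\mathrm{OPT}(V)=\lceil\mathrm{LP}(V)\rceil$.

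**Theorem 3.2** *Under Assumption 3.1, for admissible $m$, every certifier accepts a uniform $V\in\{0,1\}^{m\times n}$ with probability $o(1)$.*

**Proof.** Let $\mathcal C$ be a certifier with acceptance probability $p$. Put $q=2^\kappa$ and $\lambda=\lfloor\ell^2/\mu^{17}\rfloor$. Then $\lambda=\Omega(\ell^{1.66})$, so for large $n$ we have $\kappa\le\lambda^{1/8}$, $\lambda<d\le\lambda^2$, and $n^{O(1)}\le2^{\lambda^{2/3}}$.

Split $[D]$ into $d$ blocks of $\kappa$ consecutive coordinates. Let $G:\mathbb Z^D\to\mathbb Z_q^d$ be the linear map that sends each block $(z_1,\dots,z_\kappa)$ to $\sum_t2^{t-1}z_t \bmod q$. It is a bijection on $\{0,1\}^D$, and we use it to read elements of $\mathbb Z_q^d$ as core rows.

Consider two sources of independent elements of $\mathbb Z_q^d$. The first is uniform. The *lossy* source fixes $d-\lambda$ uniform secrets $s_t$ and outputs

$$(w,\ w\cdot s_1+\eta_1,\ \dots,\ w\cdot s_{d-\lambda}+\eta_{d-\lambda}).$$

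By a hybrid argument over the secrets, an algorithm running in time $n^{O(1)}$ distinguishes these sources with advantage at most $d\lambda^{-3}=o(1)$. Figure 1 gives such an algorithm. We show that it accepts the uniform source with probability at least $p-o(1)$, and the lossy source with probability $o(1)$.

> 1. Draw the column sums of a uniform matrix $V^0$. They determine its core. Draw its other columns, given their sums.
> 2. Draw the first $m-D^3$ core rows of $V^0$, one at a time, by rejection sampling from the source, as described below.
> 3. Let $V$ consist of the first $m-D^3$ rows of $V^0$ and $D^3$ new rows. The new rows take their entries in these $D$ columns from the source, and their other entries from fair coins. Reject if $V$ and $V^0$ have different ordered cores.
> 4. Draw uniform $v'\in\{0,\dots,L-1\}^D$ and $v''\in\{0,1\}^D$. Put $b'=b^0-v'$ and $b=b'-v''$. Smooth $V$ by $v'+v''$ to get $V'$, rejecting if there are too few ones.
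> 5. Compute $K=\lceil f(b)\rceil$ and, without using $v''$, an optimal $y$ for $b'$. Accept exactly if
>    - (a) $y$ is nonincreasing and $\|y\|_2\le\mu^2/\ell$,
>    - (b) $K-f(b')-y\cdot(b-b')\le\|y\|_1/2-1/(2\mu)$, and
>    - (c) $\lceil\mathrm{LP}(V')\rceil=K$ and $\mathcal C$ accepts $V'$.

Figure 1: A distinguisher built from a certifier $\mathcal C$

In Step 2, given the sums and the previous rows, the entries of row $i$ should be independent. Entry $j$ should be a one with probability $p_j$, the number of ones remaining in column $j$ divided by $m-i+1$. Reject if some $|p_j-1/2|>1/D$. Otherwise the desired distribution has density at most $(1+2/D)^D<8$ with respect to the uniform one. Keep a sample with probability one eighth of its density, and reject if $D$ successive samples are discarded.

*The uniform source.* Each $p_j$ is the average of a suffix of length at least $D^3$ of a column of the uniform matrix $V^0$. By Hoeffding's inequality and a union bound over all columns and suffixes, Step 2 rejects with probability at most $2nme^{-2D}+m(7/8)^D=o(1)$. Apart from this event, $V$ is uniform. The column sums of $V$ and $V^0$ differ by at most $D^3$, so by Lemma 2.1(3), Step 3 rejects with probability $o(1)$.

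The vector $v'+v''$ is within distance $D/L$ of the uniform distribution on $\{0,\dots,L-1\}^D$. So the results of Section 2 apply to both $b'$ and $b$. Lemma 2.5 gives (a) w.h.p. By Lemma 2.6, w.h.p. $b'$ is flat and $K-f(b)\le1-1/\mu$. The left side of (b) is then at most $1-1/\mu+\varepsilon$, while $\|y\|_1/2\ge1-O(\mu/\ell)$. So (b) holds w.h.p. By (4) and Lemma 2.4, (c) holds with probability at least $p-o(1)$.

*The lossy source.* Unless the algorithm has already rejected, every core row of $V$ is a sample from the source. W.h.p., all noise terms have absolute value at most $\lambda^2$. Fix the secrets, such samples, $V$, and $v'$. This fixes $A$, $b'$, and $y$, and it leaves $Gb=Gb'-Gv''$ uniform over the $2^D$ elements of $\mathbb Z_q^d$.

Suppose that the algorithm accepts. Then $\mathrm{OPT}(V')=K$ by (c). So by (1), some $x\in\{0,1\}^m$ has $|x|=K$ and $z=Ax-b\ge0$. Applying (2) at $b'$, and then (b), gives

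$$y\cdot z\le\|y\|_1/2-1/(2\mu). \tag{5}$$

Now perform carries in $z$. Whenever an entry is at least $2$, subtract $2$ from it and add $1$ to the next entry of its block, if there is one. This preserves $Gz$. It does not increase $y\cdot z$, since $y$ is nonincreasing. Thus $Gb=G(Ax)-G\tilde z$ for some $\tilde z\in\{0,1\}^D$ that satisfies (5).

By (a) and Hoeffding's inequality, the number of such $\tilde z$ is at most

$$2^D\exp\big(-\ell^2/(2\mu^6)\big).$$

The element $G(Ax)$ is a sum of at most $m$ samples. Its first $\lambda$ coordinates determine the others up to errors of absolute value at most $m\lambda^2$. So the number of its possible values is at most

$$q^\lambda(2m\lambda^2+1)^d=\exp\big(O(\ell^2/\mu^7)\big).$$

Since $Gb$ is uniform, the acceptance probability is at most $\exp\big(O(\ell^2/\mu^7)-\ell^2/(2\mu^6)\big)=o(1)$. It follows that $p=o(1)$. ❑

**Corollary 3.3** *Under Assumption 3.1, for admissible $m$ and uniform $V$:*

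1. *every self-knowingly correct polynomial-time algorithm for $\mathrm{OPT}$ says "definitely" with probability $o(1)$;*
2. *every randomized polynomial-time algorithm outputs a smallest successful set with probability $o(1)$.*

**Proof.** For part 1, accept if the algorithm outputs $\lceil\mathrm{LP}(V)\rceil$ with the label "definitely." For part 2, accept if its output is successful and has size $\lceil\mathrm{LP}(V)\rceil$. Both procedures are certifiers. By Theorem 2.8, their acceptance probabilities are within $o(1)$ of the probabilities in question. ❑

Part 2 applies in particular to the greedy algorithm of [EHRS07].

### 3.3 On Benign Algorithm Schemes and the Time Needed for Certainty

The decision problem Optimal-Lobbying asks whether $\mathrm{OPT}(V)\le k$. Choose $V$ and $k\in\{1,\dots,m\}$ uniformly. A *benign algorithm scheme* takes an additional input $\delta$, runs in time polynomial in the input size and $1/\delta$, never errs, and outputs "?" on at most a $\delta$ fraction of the instances of each size. Such schemes characterize average polynomial time [Imp95]. The next result gives a natural NP problem for which the converse of Theorem 3.1 of [EHRS07] fails.

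**Corollary 3.4** *For admissible $m$, Optimal-Lobbying under this distribution has a frequently self-knowingly correct polynomial-time algorithm. Under Assumption 3.1, it has no benign algorithm scheme.*

**Proof.** Answer "definitely yes" if the first $k$ voters form a successful set, and answer "maybe" otherwise. For $k\ge3g$, Hoeffding's inequality shows that each column defeats this set with probability $o(1/n)$. The event $k<3g$ has probability $o(1)$. This proves the first claim.

A scheme run with $\delta=1/(2m)$ answers for all $k$ on at least half of the matrices $V$. These answers determine $\mathrm{OPT}(V)$, since we can test directly whether it is zero. This contradicts Corollary 3.3. ❑

**Proposition 3.5** *For admissible $m$, there is a frequently self-knowingly correct algorithm for $\mathrm{OPT}$ that runs in time $\exp(O(\log^2n\,\log^3m))$.*

**Proof.** Find a smallest $x\in\{0,1\}^m$ with $Ax\ge b^0$ by dynamic programming over the at most $(m+1)^D$ values of $Ax$. If $x$ is successful for all columns, output $|x|$ with the label "definitely." W.h.p. $2b^0_D+g/\ell\le|x|\le\lceil3g\rceil$, by Lemma 2.5 and the preceding proof. The hypergeometric estimate in the proof of Theorem 2.8 then shows that $x$ is successful w.h.p. ❑

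For polylogarithmic admissible $m$, this running time is $\exp((\log n)^{2+o(1)})$. Our reduction then has $\lambda=(\log n)^{2-o(1)}$, a modulus quasi-polynomial in $\lambda$, and overhead polynomial in $n$. So the exponent $2$ is optimal if LWE with such moduli is hard for circuits of size $2^{\lambda^{\alpha}}$ for every $\alpha<1$.

## 4 Conclusions

For uniformly random elections with $(\ln n)^{150}\le m\le\exp((\ln n)^{1/50})$, we proved that one linear program almost always gives the exact cost of optimal lobbying. Under a subexponential LWE assumption, we proved that efficient algorithms can almost never confirm this value or find a set of voters attaining it. So the self-knowledge required by Homan and Hemaspaandra can reduce the attainable frequency from $1-o(1)$ to $o(1)$ on a natural election problem.

Our proofs do not cover $m=n$. In that case the buffer of Lemma 2.7 is too expensive, and the modulus in Theorem 3.2 is too large relative to the dimension. We leave open whether either theorem extends to square matrices. We also leave open whether, for admissible $m$, a successful set of size $\lceil\mathrm{LP}(V)\rceil+1$ can frequently be found in polynomial time.

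## References

[BCH+14] R. Bredereck, J. Chen, S. Hartung, S. Kratsch, R. Niedermeier, O. Suchý, and G. Woeginger. A multivariate complexity analysis of lobbying in multiple referenda. *Journal of Artificial Intelligence Research*, 50, 2014.

[BDM23] S. Borst, D. Dadush, and D. Mikulincer. Integrality gaps for random integer programs via discrepancy. In *SODA*, 2023. arXiv:2203.11863.

[BSV20] Z. Brakerski, N. Stephens-Davidowitz, and V. Vaikuntanathan. On the hardness of average-case $k$-SUM. arXiv:2010.08821, 2020.

[CFRS07] R. Christian, M. Fellows, F. Rosamond, and A. Slinko. On complexity of lobbying in multiple referenda. *Review of Economic Design*, 11(3), 2007.

[DF89] M. Dyer and A. Frieze. Probabilistic analysis of the multidimensional knapsack problem. *Mathematics of Operations Research*, 14(1), 1989.

[EHRS07] G. Erdélyi, L. Hemaspaandra, J. Rothe, and H. Spakowski. On approximating optimal weighted lobbying, and frequency of correctness versus average-case polynomial time. arXiv:cs/0703097, 2007.

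[GKPV10] S. Goldwasser, Y. Kalai, C. Peikert, and V. Vaikuntanathan. Robustness of the learning with errors assumption. In *ICS*, 2010.

[HH06] C. Homan and L. Hemaspaandra. Guarantees for the success frequency of an algorithm for finding Dodgson-election winners. In *MFCS*, 2006.

[Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

[HS22] S. Hirahara and R. Santhanam. Errorless versus error-prone average-case complexity. In *ITCS*, 2022.

[Imp95] R. Impagliazzo. A personal view of average-case complexity. In *Structure in Complexity Theory*, 1995.

[MP12] D. Micciancio and C. Peikert. Trapdoors for lattices: Simpler, tighter, faster, smaller. In *EUROCRYPT*, 2012.

[Mur71] S. Muroga. *Threshold Logic and Its Applications*. Wiley, 1971.

[PR07] A. Procaccia and J. Rosenschein. Junta distributions and the average-case complexity of manipulating elections. *Journal of Artificial Intelligence Research*, 28, 2007.

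[PRS17] C. Peikert, O. Regev, and N. Stephens-Davidowitz. Pseudorandomness of Ring-LWE for any ring and modulus. In *STOC*, 2017.

[PW08] C. Peikert and B. Waters. Lossy trapdoor functions and their applications. In *STOC*, 2008.

[Reg09] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM*, 56(6), 2009.

[VV25] N. Vafa and V. Vaikuntanathan. Symmetric perceptrons, number partitioning and lattices. arXiv:2501.16517, 2025.

[XZ22] L. Xia and W. Zheng. Beyond the worst case: Semi-random complexity analysis of winner determination. In *WINE*, 2022.

## A The Largest Demands

**Proof of Lemma 2.1.** Let $\Phi(t)$ be the probability that a given column has demand at least $t$. For $t=\Theta(g)$, the usual binomial estimate gives $\ln\Phi(t)=-(1+o(1))\,\ell t^2/g^2$. The ratio of consecutive binomial probabilities is decreasing, and at $t=(1+o(1))g$ it equals $\exp(-(2+o(1))\ell/g)$. Summing the resulting nearly geometric series gives, for such $t$,

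$$\Phi(t+1)/\Phi(t)=\exp\big(-(2+o(1))\ell/g\big).$$

For $1/D\le\nu\le2D$, let $t_\nu$ be the least integer with $n\Phi(t_\nu)\le\nu$. Then $t_\nu=(1+o(1))g$ and $n\Phi(t_\nu)=(1-o(1))\nu$. For $\nu'\ge2\nu$ we have

$$t_\nu-t_{\nu'}=\big(\tfrac12+o(1)\big)(g/\ell)\ln(\nu'/\nu).$$

The columns are independent. By Markov's and Chebyshev's inequalities, w.h.p.

$$b^0_1<t_{1/D},\qquad b^0_{D'}\ge t_{0.105D},\qquad b^0_D<t_{0.95D},\qquad b^0_{D+1}\ge t_{2D}.$$

Part 1 follows because $\ln D\le\mu/70$. Part 2 follows because $\frac12\ln(0.95/0.105)>1$.

For part 3, condition a demand on being at least $t_{2D}$. It then takes each value with probability $O(\ell/g)$. So the expected number of pairs of such columns whose demands differ by less than $g/D^3$ is $O(D^2\cdot\ell/D^3)=o(1)$. ❑
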